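# The Exact Price of Robustness to Serial Correlation in Gaussian Tests of Cross–Sectional Independence

Claude

*Autonomous unpublished manuscript*

Let a panel of $p$ time series of length $n$ be given by
$$Z=T^{1/2}XB^{1/2},$$
where $X$ has independent standard normal entries and $T$, $B$ are correlation matrices. Let $p,n\to\infty$ with $p/n\to0$ and $\log\log n=o(\log p)$. We study tests of $T=I$ that have level $\alpha$ for every $B$, stationary or not, whose off–diagonal absolute row sums are at most a constant $R$. Against serially independent alternatives with $\sum_{i\ne j}t_{ij}^2\ge xp^{4/3}/n$, the best worst–case power is shown to converge to
$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{x^3}{4\sqrt3\,R^2}\Big).$$
If the alternatives may also be serially correlated, the detection boundary is $p^{3/2}/(n\sqrt{\log p})$. Without serial correlation it is known to be $p/n$. Both results extend to $\ell_q$ row bounds, $0<q<2$, for $B$ of bounded spectral norm.

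AMS 2000 subject classifications: 62H15, 62C20, 15A52.

Key words: Cross–sectional dependence, Minimax power, Sample covariance matrix, Serial correlation, Wick polynomial.

## 1. Introduction

Pan and Gao [14] find the limiting spectral distribution of a normalized sample covariance matrix when $p/n\to0$. They use it to propose a Cramér–von Mises test of cross–sectional independence, and they conjecture that a multiple of their statistic converges under the null hypothesis and diverges under the alternative. The panels that motivate them consist of serially dependent series, whereas their theory assumes independence over time. This paper determines how far their testing results can be carried into the serially dependent setting, by their statistic or by any other.

For independent Gaussian observations, Cai and Ma [2] show that the detection boundary for $\|T-I\|_F^2$ is $p/n$. Efron [6] observes that row and column correlations have the same empirical mean square, so that one can be mistaken for the other. Hoff [9] proves impossibility results for invariant tests when the nuisance covariance is unrestricted.

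A standard restriction is to bound the $\ell_q$ norms of the rows of the nuisance covariance. Under it, Chen and Liu [4] obtain a test that is optimal for the largest single correlation, and Wang, Liu, Feng and Ma [17] extend this to panel regressions. Hounyo, Kao and Kim [10] give a Lagrange multiplier test under stationary short memory. To our knowledge, no lower bound larger than $p/n$ has been given for the sum of squared correlations under $\ell_q$ restrictions.

For Gaussian panels with unit variances, $p/n\to0$ and $\log\log n=o(\log p)$, our contributions are the following.

- We find the exact asymptotic minimax power against the serially independent alternatives of [14], when the level must hold over an $\ell_q$ class of serial correlations. The loss relative to $p/n$ is a power of $p$ for every $q\in(0,2)$.
- We find the detection boundary, with its logarithmic factor, when such serial correlation is allowed under both hypotheses.
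- Both lower bounds come from one construction, which gradually exchanges serial correlation for cross–sectional correlation and identifies the information that survives.

Section 2 states the main theorems. Section 3 describes an optimal test and the consequences for the statistic of [14]. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2. Large sample theory

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathcal C_d$ for the set of $d\times d$ correlation matrices. Let $P_{T,B}$ be the law of the $p\times n$ matrix $Z=T^{1/2}XB^{1/2}$, and let $S_n=ZZ^\top/n$. Define
$$\mathcal B=\Big\{B\in\mathcal C_n:\ \max_s\sum_{t\ne s}|b_{st}|^q\le R,\ \ \|B\|\le1+R\Big\}.$$
For $q\le1$ the second constraint follows from the first. For $0<h\le n(p-1)$ let
$$\mathcal T(h)=\{T\in\mathcal C_p:\ \|T-I\|_F^2\ge hp/n\}.$$
Thus $h$ is the factor by which the alternatives exceed the boundary of [2].

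Let $\Psi_\alpha$ be the set of randomized tests $\psi$ with $E_{I,B}\psi\le\alpha$ for all $B\in\mathcal B$. The two minimax powers are
$$\pi_1(h)=\sup_{\psi\in\Psi_\alpha}\ \inf_{T\in\mathcal T(h)}E_{T,I}\psi,\qquad \pi_2(h)=\sup_{\psi\in\Psi_\alpha}\ \inf_{T\in\mathcal T(h),\,B\in\mathcal B}E_{T,B}\psi .$$
Finally, put
$$v_1=\frac h{\sqrt{2p}},\qquad v_2=\frac1{\sqrt{48}}\Big(\frac{h^{4-q}}{R^2p^q}\Big)^{1/(2-q)},\qquad v=\sqrt{v_1^2+v_2^2}.\tag{2.1}$$

**Theorem 1.** *Suppose that*

1) *the entries of $X$ are independent standard normal variables;*

2) *$p\to\infty$, $p/n\to0$ and $\log\log n=o(\log p)$;*

3) *$q\in(0,2)$, $R>0$ and $\alpha\in(0,1)$ are fixed.*

*Then, for every sequence $h=h(p)$,*
$$\pi_1(h)=\Phi\big(\Phi^{-1}(\alpha)+v\big)+o(1).$$

**Theorem 2.** *Under the conditions of Theorem 1, let*
$$h_*=\begin{cases}p^{q/2}(\log p)^{q/2-1},&0<q\le1,\\ p^{1/2},&1<q<2.\end{cases}$$
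*Then $\pi_2(h)\to\alpha$ if $h/h_*\to0$, and $\pi_2(h)\to1$ if $h/h_*\to\infty$.*

**Remark 1.** The boundary for $\|T-I\|_F^2$ in Theorem 1 is $p^{4/(4-q)}/n$ for $q\le4/3$ and $p^{3/2}/n$ for $q\ge4/3$. Both terms of $v$ matter only at $q=4/3$. The formula in the abstract is the case $q=1$, $h=xp^{1/3}$.

**Remark 2.** For $q=1$, the least favourable null hypothesis in Theorem 1 correlates each period with an order of $p^{2/3}$ randomly chosen other periods. These correlations have random signs and size of order $p^{-2/3}$.

## 3. Hypothesis testing

For a polynomial $m$, let ${:}m{:}$ be its Wick version, obtained by replacing each monomial by the corresponding product of Hermite polynomials. Equivalently, ${:}m{:}(z)=E\,m(z+\mathrm iX)$. For example, if $x,y\in\mathbb R^p$, then
$${:}(x^\top y)^2{:}=(x^\top y)^2-|x|^2-|y|^2+p.$$
For a $p\times n$ matrix $\Xi$ of variables, set
$$m_0(\Xi)=\frac1{n\sqrt{8p}}\sum_{i}(\Xi\Xi^\top)_{ii}^2,\qquad m_l(\Xi)=\frac1{np^{l/2}}\sum_{s\ne t}(\Xi^\top\Xi)_{st}^l\quad(l=2,4),$$
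where the powers are powers of the entries. Let
$$K_l={:}m_l{:},\qquad \Lambda=v_1K_0+v_2K_4/\sqrt{48}.$$
When $v$ has a finite positive limit, the power in Theorem 1 is attained asymptotically by rejecting when
$$K_2(Z)\ge h-h^{2/3}\quad\text{and}\quad\Lambda(Z)\le v^2+v\,\Phi^{-1}(\alpha),\tag{3.1}$$
or when a preliminary test for large departures rejects (Section 5.4). The first inequality detects correlation of some kind. The second checks that the traces which serial correlation would have left are absent.

Let $L_n$ be the statistic of [14], computed from $\sqrt{n/p}\,(S_n-I)$. Theorem 1 limits any extension of the conjecture (3.7) there. If $C_nL_n$, or any other statistic, is tight under the null hypothesis uniformly over $\mathcal B$, then it cannot diverge uniformly over $\mathcal T(h)$ unless $v\to\infty$.

For statistics that use only eigenvalues, a classical invariance argument for spherical matrix distributions (see [5]) gives a further restriction.

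**Proposition 3.1.** *Assume the conditions of Theorem 1 and $h=o(p)$. Let $B$ be the correlation matrix of a stationary MA(1) series with lag–one correlation $\sqrt{h/p}$. Then $B\in\mathcal B$ for large $p$, and every test $\psi$ that depends only on the eigenvalues of $S_n$ satisfies*
$$\inf_{T\in\mathcal T(h)}E_{T,I}\psi\le E_{I,B}\psi+o(1).$$

Hence, for $q=1$, every calibration of $L_n$ that is valid over $\mathcal B$ needs a separation of order at least $p^2/n$, while the optimal test needs $p^{4/3}/n$.

## 4. Conclusions and discussion

Summable serial correlation changes the optimal rate for detecting cross–sectional dependence, and Theorem 1 gives the exact loss of power.

The impossibility statements remain valid for any class of entry distributions that contains the normal law, including the fourth moment class of [14]. The tests that attain the bounds are analysed only for Gaussian entries with known unit variances. The least favourable serial correlations in Theorems 1 and 2 are not stationary, so these two lower bounds do not apply when $B$ is known to be Toeplitz or banded. We do not determine the sharp constant in Theorem 2, nor the null distribution of $L_n$.

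## 5. Proofs

Step 1 collects Gaussian estimates, and Step 2 constructs the interpolation. Steps 3 and 4 prove the two halves of the theorems. Step 5 proves Proposition 3.1. Constants $M,c>0$ do not depend on $p$ and may change from line to line. The indices $i,j$ label rows, and $s,t,u,w$ label columns.

Several ingredients are borrowed. The norm in Step 1 is Bargmann's [1], and the cancellation in Step 2 starts from the trace identity used in [6]. Lower bounds by moment matching go back to [13]. In the Gaussian sequence model, an unknown variance is handled by characteristic functions in [11], and by characteristic functions and fourth moments in [3]. Quadratic functionals of sparse covariance matrices are studied in [7].

### 5.1. Step 1: Gaussian estimates

Identify $p\times n$ matrices with vectors of length $np$. Let $\zeta$ have independent standard circular complex Gaussian entries, and let $\varrho=2\sqrt{1+R}$. Put
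$$N_l(m)=(E|m(\varrho\zeta)|^l)^{1/l},\qquad N=N_2.$$
For an entire function $m=\sum_kc_k\Xi^k$, where $k$ is a multi-index, we have $N(m)^2=\sum_k|c_k|^2k!\varrho^{2|k|}$.

A linear map $A$ acts on the homogeneous part of degree $d$ through its $d$-th tensor power. Orthogonality of Hermite polynomials therefore gives
$$\|{:}m\circ A{:}(X)\|_{L^2}\le N(m)\qquad\text{if }\|A\|\le\varrho.\tag{5.1}$$

We use the following observation repeatedly, for columns and for rows.

**(O)** Suppose that each entire function $f_k$ depends only on a set $I_k$ of columns and vanishes when any one of these columns is zero. If each set occurs a bounded number of times, then $N(\sum_kf_k)^2\le M\sum_kN(f_k)^2$.

Indeed, functions belonging to different sets have no monomial in common.

Let $x,y$ be disjoint blocks of $d$ variables, and let $A$ be real symmetric with $\|A\|\le2$. Equivalence of moments for Gaussian polynomials gives
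$$N_l(x^\top Ay)+N_l(x^\top Ax)\le M_l\|A\|_F.\tag{5.2}$$
Given $y$, the variable $x^\top Ay$ is circular Gaussian with variance at most $M|y|^2$. Integrating first in $x$ and then in $y$ shows that $N_8(e^{a|x^\top Ay|})\le Me^{C_0da^2}$ for $0\le a\le c$, with a constant $C_0>0$ that we now fix. Consequently
$$N_4\big(|x^\top Ay|^ke^{a|x^\top Ay|}\big)\le Md^{k/2}e^{C_0da^2},\qquad0\le k\le6,\quad0\le a\le c.\tag{5.3}$$

If $f$ is the Fourier transform of a finite complex measure, let $\|f\|_*$ be the total variation norm of that measure.

**Lemma 1.** *Let $\phi$ be the characteristic function of $\mathcal N(0,\Sigma)$, where $\Sigma\succeq b^2I$ and $1/2\le b\le1$. Let $Y\sim\mathcal N(0,\Sigma-b^2I)$ be independent of $X$. If $m$ is entire and $N(m)<\infty$, then $m\phi$ is the Fourier transform of the measure*
$$\psi\mapsto E\big[{:}m(\cdot/(\mathrm ib)){:}(X)\,\psi(bX+Y)\big].$$
*In particular, $\|m\phi\|_*\le N(m)$.*

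*Proof.* For a monomial this is the identity $E[He_k(X)e^{\mathrm ib\langle\Xi,X\rangle}]=(\mathrm ib\Xi)^ke^{-b^2|\Xi|^2/2}$. Sum in $L^2$, using $1/b\le\varrho$. ∎

**Lemma 2.** *The vector $(K_0(X),K_4(X)/\sqrt{48})$ converges in law to $\mathcal N(0,I_2)$. Moreover $N(m_l)\le M$ for $l=0,2,4$.*

*Proof.* The norm bounds follow from (O) and (5.2).

The variable $K_0(X)$ is a normalized sum of $p$ independent copies of ${:}(x^\top x)^2{:}$, $x\in\mathbb R^n$. Each has variance $8n(n+2)$ and, by equivalence of moments, bounded kurtosis. Lyapunov's theorem applies.

Next, $K_4(X)=\frac2n\sum_{s<t}H(x_s,x_t)$, where the $x_s$ are the columns of $X$. Here $H$ is $24p^{-2}$ times the kernel of the projection onto the Hermite polynomials of degree four in $p$ variables. This projection has rank $\binom{p+3}4$. Thus $H$ is degenerate, $EH^2\to24$ and $EH^4\le M$. The kernel $H_2(x,y)=E[H(x_1,x)H(x_1,y)]$ satisfies $EH_2^2=O(p^{-4})$. Theorem 1 of [8] states that a degenerate U-statistic is asymptotically normal if
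$$(EH_2^2+n^{-1}EH^4)/(EH^2)^2\to0.$$
Hence $K_4(X)\to\mathcal N(0,48)$.

The two variables lie in Wiener chaoses of orders four and eight. For variables in chaoses of distinct fixed orders with convergent variances, marginal asymptotic normality implies joint asymptotic normality with independent limits [15]. ∎

### 5.2. Step 2: Exchanging serial for cross–sectional correlation

Let $1\le h\le M\sqrt p$ and $\sigma^2=h/(np)$. Let $\nu_0,\nu_1$ be symmetric, nonnegative, finitely supported measures on $[-p^{-1/3},p^{-1/3}]$, of mass at most $n^M$. Write $\nu=\nu_0-\nu_1$ and $\bar\nu=\nu_0+\nu_1$, and assume
$$\int\theta^2\,d\nu=\sigma^2,\qquad\int\theta^2e^{4C_0p\theta^2}\,d\bar\nu\le M\sigma^2.\tag{5.4}$$
Let $\eta$ put mass $p/2$ at each of $\pm\sigma/\sqrt p$.

For $\tau\in[0,1]$ we define symmetric random matrices $D$ and $\Theta$, of orders $p$ and $n$, with zero diagonals. Their entries above the diagonal are all independent, and:

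- $D_{ij}$ is the sum of the points of a Poisson process of intensity $\tau\eta$;
- $\Theta_{st}$ is the sum of the points of a Poisson process of intensity $\beta_\tau=(1-\tau)\nu_0+\tau\nu_1$.

Put $T=I+D$, $B=I+\Theta$ and
$$\mathcal G=\{\|D\|,\|\Theta\|\le p^{-1/5}\},\qquad\chi=1\{\|D\|,\|\Theta\|\le1/2\},\qquad Q_\tau=E_\tau[\chi P_{T,B}].$$

Consider a sum of independent centred symmetric matrices of order at most $n$, each of norm at most $b$, with total variance of norm at most $\gamma$. The matrix Bernstein inequality [16] bounds the probability that its norm exceeds $y$ by $2n\exp\{-y^2/(2\gamma+2by/3)\}$. It extends to Poisson sums by approximation with Bernoulli sums. Here $\gamma\le Mn\sigma^2\le Mp^{-1/2}$ and $b\le p^{-1/3}$. By condition 2), uniformly in $\tau$,
$$P_\tau(\mathcal G^c)\le4ne^{-cp^{1/10}}=O(n^{-k})\quad\text{for every }k.\tag{5.5}$$

At $\tau=0$ we have $T=I$. At $\tau=1$ we have $ED_{ij}^2=\sigma^2$ and $ED_{ij}^4\le4\sigma^4$, so
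$$\|T-I\|_F^2=(1+o_P(1))\,hp/n.\tag{5.6}$$
Also, for $k=0,1$ and a fixed $R'<R$,
$$n\int|\theta|^q\,d\nu_k\le R'\quad\Longrightarrow\quad P_{\tau=k}(B\in\mathcal B)\to1.\tag{5.7}$$
To see this, condition on the absolute values of the Poisson points. Their signs are independent, so Jensen's inequality and $q<2$ give $E|\Theta_{st}|^q\le\int|\theta|^qd\nu_k$. Within one row, the variables $|\Theta_{st}|^q1\{|\Theta_{st}|\le p^{-1/5}\}$ are independent. By Bernstein's inequality their sum exceeds $R$ with probability at most $e^{-cp^{q/5}}$. A union bound and (5.5) prove (5.7).

The characteristic function of $P_{T,B}$ is $\phi=\exp\{-\frac12\operatorname{tr}(\Xi^\top T\Xi B)\}$. Set
$$U=\Xi B\Xi^\top,\qquad V=\Xi^\top T\Xi,\qquad W=\Xi^\top\Xi,$$
$$r_\nu(y)=\int\Big(\cosh\theta y-1-\frac{\theta^2y^2}2\Big)\nu(d\theta).$$
We write $f\approx f'$ when $\|f-f'\|_*\to0$ uniformly in $\tau$.

**Lemma 3.** *Under the above assumptions,*
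$$\partial_\tau\widehat Q_\tau\approx-E_\tau\Big[1_{\mathcal G}\,\phi\Big(\frac{\sigma^2}4\sum_iU_{ii}^2+\sum_{s<t}r_\nu(V_{st})\Big)\Big].$$

*Proof.* There are finitely many Poisson counts. For a count $\mathsf n$ of mean $\lambda$ we use the identities
$$\partial_\lambda EF(\mathsf n)=E[F(\mathsf n+1)-F(\mathsf n)],\qquad E[\mathsf nF(\mathsf n)]=\lambda EF(\mathsf n+1),\tag{5.8}$$
the second being Mecke's formula [12]. Adding a point $\theta$ to $D_{ij}$ multiplies $\phi$ by $e^{-\theta U_{ij}}$. Adding it to $\Theta_{st}$ multiplies $\phi$ by $e^{-\theta V_{st}}$.

We always apply (5.8) to expressions carrying the factor $\chi$. On $\mathcal G$, this factor equals one both before and after a point is added. By Lemma 1, the expressions have $\|\cdot\|_*$ norms bounded by a fixed power of $n$, and the total intensity obeys such a bound too. Thus (5.5) allows us to exchange $\chi$ and $1_{\mathcal G}$ before and after each application.

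The first identity in (5.8) and the symmetry of the intensities give $\partial_\tau\widehat Q_\tau\approx E_\tau[1_{\mathcal G}\phi\,m]$, where
$$\begin{aligned}m&=\sum_{i<j}\int(\cosh\theta U_{ij}-1)\,\eta(d\theta)-\sum_{s<t}\int(\cosh\theta V_{st}-1)\,\nu(d\theta)\\&=\frac{\sigma^2}4\Big(\operatorname{tr}U^2-\operatorname{tr}V^2-\sum_iU_{ii}^2+\sum_sV_{ss}^2\Big)+\sum_{i<j}r_\eta(U_{ij})-\sum_{s<t}r_\nu(V_{st}).\end{aligned}$$
On $\mathcal G$, observation (O) with (5.2) and (5.3) gives
$$N\Big(\sigma^2\sum_sV_{ss}^2\Big)\le\frac{Mh}{\sqrt n}\to0,\qquad N\Big(\sum_{i<j}r_\eta(U_{ij})\Big)\le M\sigma^4n^2\to0.$$
By Lemma 1 these two terms may be dropped.

It remains to treat the traces. With $\Gamma=2I+\Theta$,
$$\operatorname{tr}U^2-\operatorname{tr}W^2=\sum_{s\ne t}\Theta_{st}(W\Gamma W)_{st}.$$
Adding $\theta$ to $\Theta_{st}=\Theta_{ts}$ increases $(W\Gamma W)_{st}$ by $\theta(W_{ss}W_{tt}+W_{st}^2)$. Let $g(y)=\int\theta\sinh(\theta y)\,\beta_\tau(d\theta)$. The second identity in (5.8) yields
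$$\sigma^2E_\tau[1_{\mathcal G}\phi\,(\operatorname{tr}U^2-\operatorname{tr}W^2)]\approx\sigma^2E_\tau[1_{\mathcal G}\phi\,(f_2-f_1)],$$
where
$$f_1=\sum_{s\ne t}\sum_{u,w}\Gamma_{uw}\,g(V_{st})W_{su}W_{wt},\qquad f_2=\sum_{s\ne t}g'(V_{st})(W_{ss}W_{tt}+W_{st}^2).$$

By (5.3) and (5.4), $N_4(g(V_{st}))\le M\sigma^2\sqrt p$ and $N_4(g'(V_{st}))\le M\sigma^2$. Every entry of $W$ has $N_8$ norm at most $M\sqrt p$. Apply (O) with the sets $\{s,t,u,w\}$ and $\{s,t\}$, and then Hölder's inequality. This gives
$$N(f_1)\le Mn\|\Gamma\|_F\,\sigma^2p^{3/2}\le M\sigma^2(np)^{3/2},\qquad N(f_2)\le M\sigma^2np.$$
Hence $\sigma^2N(f_2-f_1)\le Mh^2/\sqrt{np}\to0$.

Since $\int\theta^2e^{4C_0n\theta^2}d\eta\le M\sigma^2$, the same calculation applies with rows and columns interchanged. It gives the same bound for the contribution of $\operatorname{tr}V^2-\operatorname{tr}(\Xi\Xi^\top)^2$. Finally, $\operatorname{tr}W^2=\operatorname{tr}(\Xi\Xi^\top)^2$, so the contribution of $\operatorname{tr}U^2-\operatorname{tr}V^2$ is negligible. ∎

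### 5.3. Step 3: Bounds on the power of every test

**Theorem 1.** The function $\pi_1$ is nondecreasing and at least $\alpha$, and $v$ is continuous and increasing in $h$. By monotonicity and passage to subsequences, it suffices, here and in Step 4, to treat the case where $v_1,v_2$ converge and $v$ has a finite positive limit. Then $h\to\infty$ and $h=O(\sqrt p)$.

Fix $\varepsilon\in(0,1)$. Let $\tilde h=(1+\varepsilon)h$ and $\tilde R=(1-\varepsilon)R$, and define $\tilde v_1,\tilde v_2,\tilde v,\tilde\Lambda$ from these values. Apply Step 2 with $\tilde h$ and
$$\nu_1=0,\qquad\nu_0=\frac{\sigma^2}{2a^2}(\delta_a+\delta_{-a}),\qquad a^{2-q}=\frac{\tilde h}{\tilde Rp}.$$
Then $n\int|\theta|^qd\nu_0=\tilde R$ and $\tilde hpa^2=\sqrt{48}\,\tilde v_2$. In particular $pa^2\to0$, and the assumptions of Step 2 hold.

We have $r_\nu(y)=\sigma^2a^2y^4/24+O(\sigma^2a^4|y|^6e^{a|y|})$. By (O) and (5.3), the error term contributes $O(\tilde h(pa^2)^2)=o(1)$ to Lemma 3.

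On $\mathcal G$ we have $\|D\|_F\le p^{-1/5}\sqrt p$ and $\|\Theta\|_F\le p^{-1/5}\sqrt n$. By (O), (5.2) and Hölder's inequality, replacing $V$ by $W$ and $U$ by $\Xi\Xi^\top$ in the remaining terms costs $O(p^{-1/5})$. Therefore
$$\partial_\tau\widehat Q_\tau\approx-E_\tau[1_{\mathcal G}\phi]\,\big(\tilde v_1m_0+\tilde v_2m_4/\sqrt{48}\big).$$

Let $\psi\in\Psi_\alpha$ and $f(\tau)=\int\psi\,dQ_\tau$. Apply Lemma 1 conditionally on $(D,\Theta)$, with $b=1-p^{-1/5}$. The polynomials $m_0$ and $m_4$ are homogeneous of degrees four and eight. With $\tilde\psi=1_{\mathcal G}\psi(bX+Y)$ we obtain, uniformly in $\tau$ and $\psi$,
$$f(\tau)=E\tilde\psi+o(1),\qquad f'(\tau)=-E[\tilde\Lambda(X)\tilde\psi]+o(1).$$

Since $0\le\tilde\psi\le1$, for every real $y$ we have
$$-E[\tilde\Lambda\tilde\psi]\le E(-\tilde\Lambda-y)_++yE\tilde\psi.$$
By Lemma 2, the 1-Wasserstein distance between the law of $\tilde\Lambda(X)$ and $\mathcal N(0,\tilde v^2)$ tends to zero. Minimizing over $y$ gives
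$$f'(\tau)\le\tilde v\,\Phi'\big(\Phi^{-1}(f(\tau))\big)+o(1).$$

The functions $f$ are uniformly Lipschitz. Any uniform limit $f_\infty$ satisfies $(\Phi^{-1}\circ f_\infty)'\le\lim\tilde v$ almost everywhere on $\{0<f_\infty<1\}$. By (5.7), $f(0)\le\alpha+o(1)$. Hence
$$f(1)\le\Phi(\Phi^{-1}(\alpha)+\tilde v)+o(1).$$
At $\tau=1$ we have $B=I$, and $T\in\mathcal T(h)$ with probability tending to one by (5.6). Letting $\varepsilon\to0$ proves $\pi_1(h)\le\Phi(\Phi^{-1}(\alpha)+v)+o(1)$.

**Theorem 2.** Let $h=o(h_*)$. We may assume $h\ge1$, and we apply Step 2 with $2h$.

Let $L$ be the smallest odd integer exceeding $\log p$, and let $\mathsf T_L$ be the Chebyshev polynomial of degree $L$. The polynomial $P_0(x)=(2\mathsf T_L(x/2L)/x)^2$ is even and has degree $2L-2$. It satisfies $P_0(0)=1$ and $P_0(k)\le4/k^2$ for $1\le k\le2L$. For these $k$ put
$$\gamma_k=2(-1)^{k+1}P_0(k)\binom{4L}{2L+k}\Big/\binom{4L}{2L}.$$
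The ratio of binomial coefficients equals $\prod_{l=1}^k\frac{2L-l+1}{2L+l}\le e^{-k^2/4L}$. Thus
$$|\gamma_k|\le8k^{-2}e^{-k^2/4L}.\tag{5.9}$$
The central difference of order $4L$ annihilates $PP_0$ for every even polynomial $P$ of degree at most $2L-2$. For such $P$ this says that $\sum_k\gamma_kP(k)=P(0)$.

Let $a^2=1/(16C_0Lp)$, and let $\nu_0,\nu_1$ be the positive and negative parts of
$$\nu=\sigma^2\sum_{k=1}^{2L}\frac{\gamma_k}{2(ka)^2}(\delta_{ka}+\delta_{-ka}).$$
The support has radius $O(\sqrt{L/p})$. The second moment of $\nu$ is $\sigma^2$, and its moments of orders $4,6,\dots,2L$ vanish. The bound (5.9) gives (5.4), as well as
$$n\int|\theta|^qd\bar\nu\le Mn\sigma^2a^{q-2}\le Mh\,p^{-q/2}(\log p)^{1-q/2}\to0.$$
By (5.7), $B\in\mathcal B$ with probability tending to one at both endpoints.

The power series of $r_\nu$ has no terms of degree at most $2L$. Hence
$$|r_\nu(y)|\le4^{-L}\int(\cosh2|\theta y|-1)\,d\bar\nu\le2\cdot4^{-L}\int\theta^2|y|^2e^{2|\theta y|}\,d\bar\nu.$$
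By (O) and (5.2)–(5.4), on $\mathcal G$,
$$N\Big(\sum_{s<t}r_\nu(V_{st})\Big)\le M4^{-L}h\to0,\qquad N\Big(\sigma^2\sum_iU_{ii}^2\Big)\le\frac{Mh}{\sqrt p}\to0.$$
Lemmas 1 and 3 now show that $Q_1-Q_0$ tends to zero in total variation. Together with (5.6), this proves $\pi_2(h)\to\alpha$.

### 5.4. Step 4: Tests that attain the bounds

Now $T=I+D\in\mathcal C_p$ and $B=I+\Theta\in\mathcal B$ are arbitrary nonrandom sequences. Put $\delta=\|D\|_F^2/p$ and $h_T=n\delta$.

**A preliminary test.** Choose $h_1$ with $h_1/\sqrt p\to\infty$ and $h_1=o(\min(p,\sqrt n))$. Write $S=S_n$ and
$$\Delta=\frac np\Big(\sum_{i\ne j}S_{ij}^2-\frac{p-1}2\sum_i(S_{ii}-1)^2\Big).$$
The preliminary test rejects if $\|S-I\|>1/8$ or $\Delta>h_1/2$.

Bernstein's inequality on a $1/4$-net of the sphere gives $\|XBX^\top/n-I\|=o_P(1)$. Thus $\|S-T\|=o_P(\|T\|)$. The first event therefore has probability tending to zero if $T=I$, and to one if $\|D\|\ge1/4$.

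Suppose that $\|D\|\le1/4$. Since $\operatorname{Var}S_{ij}=(1+t_{ij}^2)\operatorname{tr}B^2/n^2$, we have $E\Delta=(1+\operatorname{tr}B^2/n^2)h_T$. Let $\tilde S$ have off–diagonal entries $S_{ij}$ and diagonal entries $-(p-1)(S_{ii}-1)/2$. The gradient of $\Delta$ with respect to $X$ is $4p^{-1}T^{1/2}\tilde SZB^{1/2}$. Also,
$$E\|S\|^2\le M,\qquad(E\|\tilde S\|_F^4)^{1/2}\le M(\|D\|_F^2+p^3/n).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\Delta\le M(p+h_T/p)$.

So the preliminary test has vanishing size, and its power tends to one when $\|D\|\ge1/4$ or $h_T\ge h_1$. From now on we may assume
$$\|D\|\le1/4,\qquad h_T\le h_1.$$

**Change of covariance.** Write $Z=AX$, where $A=T^{1/2}\otimes B^{1/2}$ has norm at most $\varrho$. For a polynomial $m$, define
$$\tilde m(\Xi)=E\,{:}m{:}(\Xi+Z)=\exp\{\tfrac12\partial^\top(A^2-I)\partial\}\,m(\Xi).$$
The formula ${:}m{:}(z)=Em(z+\mathrm iX)$ and the mean value property under circular Gaussian averaging give
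$${:}m{:}(Z)={:}\tilde m\circ A{:}(X).\tag{5.10}$$
The same argument covers entire functions bounded by a multiple of $e^{c|\Xi|^2}$, for small $c$.

Call $\tilde m_l-m_l-\tilde m_l(0)$ the middle part of $\tilde m_l$. By (5.1) and (5.10),
$$K_l(Z)=\tilde m_l(0)+{:}m_l\circ A{:}(X)+O_P\big(N(\text{middle part})\big).\tag{5.11}$$
The second term is $O_P(1)$, and
$$\|{:}m_l\circ A{:}(X)-K_l(X)\|_{L^2}\le M\|A-I\|_F/\sqrt{np}.\tag{5.12}$$

To prove (5.12), let $F$ be the symmetric tensor of $m_l$, of order $d$. Telescoping $A^{\otimes d}-I$ reduces the problem to letting $A-I$ act on one index. The resulting squared norm is $\operatorname{tr}((A-I)^2\Omega)$, where $\Omega$ is the contraction of $F$ with itself over the other $d-1$ indices. The matrix $\Omega$ commutes with all signed permutations of the rows and of the columns of $\Xi$. Hence $\Omega=|F|^2I/(np)$, which proves (5.12).

**Theorem 1: the level of (3.1).** Let $T=I$, and put
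$$\theta_{st}=\sqrt p\,b_{st},\qquad\mu_l=\frac1n\sum_{s\ne t}|\theta_{st}|^l.$$
Then $\mu_2\le Rp$ and $\mu_q\le Rp^{q/2}$. Hölder's inequality gives
$$\mu_4\ge\big(\mu_2^{4-q}/(R^2p^q)\big)^{1/(2-q)}.\tag{5.13}$$

On functions of the columns $x,y$ with indices $s,t$, the map $m\mapsto\tilde m$ is $\exp(b_{st}\partial_x^\top\partial_y)$. Moreover,
$$\partial_x^\top\partial_y(x^\top y)^l=l(p+l-1)(x^\top y)^{l-1}.$$
Thus $\tilde m_l(0)=(1+O(1/p))\mu_l$ for $l=2,4$. By (O), the squared norm of the middle part is at most $Mn^{-2}\sum_{s\ne t}(\theta_{st}^2+\theta_{st}^{2l-2})$. Since $\theta_{st}^2\le p$, this is $O(p/n)$ for $l=2$ and $O((1+\mu_4)p/n)$ for $l=4$.

For a row $x$, the polynomial $(x^\top x)^2$ is mapped to $(x^\top x)^2+4x^\top\Theta x+2\operatorname{tr}\Theta^2$. So $\tilde m_0(0)=\mu_2/\sqrt{2p}$, and the middle part has norm $O(n^{-1/2})$.

After passing to a subsequence, one of three cases holds.

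(a) $\mu_2<h-2h^{2/3}$. Since $K_2(Z)=\mu_2+O_P(1)$, the first inequality in (3.1) fails with probability tending to one.

(b) $\mu_2\ge cp$. Then $v_1\tilde m_0(0)\ge ch/2\to\infty$, while $K_4(Z)$ is bounded below in probability. The second inequality in (3.1) fails with probability tending to one.

(c) $\mu_2\ge h-2h^{2/3}$ and $\mu_2=o(p)$. The right side of (5.12) is at most $M\sqrt{\mu_2/p}\to0$. By (5.11) and (5.13),
$$\Lambda(Z)\ge\Lambda(X)+v_1^2+v_2^2-o_P(1).$$
Lemma 2 bounds the rejection probability by $\alpha+o(1)$.

**Theorem 1: the power of (3.1).** Let $B=I$ and $h\le h_T\le h_1$. Since $D$ has zero diagonal, $\tilde m_0=m_0$.

On two columns the map $m\mapsto\tilde m$ is $\exp(\frac12\partial_x^\top D\partial_x+\frac12\partial_y^\top D\partial_y)$. By Wick's formula it sends $p^{-l/2}(x^\top y)^l$ to a sum of boundedly many products of factors of three types:
$$p^{-1/2}x^\top y,\qquad p^{-e/2}z^\top D^{e-1}z'\quad(z,z'\in\{x,y\}),\qquad p^{-e/2}\operatorname{tr}D^e,$$
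where $e\ge2$. By (5.2), their $N_8$ norms are $O(1)$, $O(\sqrt{\delta/p})$ and $O(\delta)$, respectively.

Every product in the middle part contains a factor of the second or third type. By (O), the products that depend on both columns contribute $o(1)$ to its norm. A product that depends on only one column contains a factor of the second type, and is repeated $n-1$ times as the other column varies. These products contribute $O(\sqrt{n\delta/p})=O(\sqrt{h_1/p})=o(1)$.

The constant terms are
$$\tilde m_2(0)=(n-1)\delta,\qquad\tilde m_4(0)=\frac{n-1}{p^2}\big(3(\operatorname{tr}D^2)^2+6\operatorname{tr}D^4\big)\le\frac{9h_1^2}n\to0.$$
Now (5.11) and (5.12) give $K_2(Z)=h_T+O_P(1)$ and $\Lambda(Z)=\Lambda(X)+o_P(1)$. By Lemma 2, (3.1) holds with probability $\Phi(\Phi^{-1}(\alpha)+v)+o(1)$.

With any $\alpha'<\alpha$ in place of $\alpha$, the combined test belongs to $\Psi_\alpha$ for large $p$. Letting $\alpha'\uparrow\alpha$ completes the proof of Theorem 1.

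**Theorem 2.** Let $h/h_*\to\infty$. If $q>1$, choose $h_1\le h$; the preliminary test then suffices.

Let $q\le1$. Put $\lambda^2=c_0\log p$ for a small constant $c_0$, put $\omega=\lambda/\sqrt p$, and define
$$G=\frac1n\sum_{s\ne t}\Big(1-\operatorname{Re}\,{:}e^{\mathrm i\omega W_{st}}{:}(Z)\Big).$$
Fix $s\ne t$, with columns $x,y$, and let $\rho=b_{st}$. Work in an eigenbasis of $D$, with eigenvalues $d_j$. The coordinates $z_{j\pm}=(x_j\pm y_j)/\sqrt2$ are independent under $P_{T,B}$, with variances $1+e_{j\pm}$, where $e_{j\pm}=d_j\pm\rho(1+d_j)$.

For $m=e^{\mathrm i\omega x^\top y}$, Gaussian integration gives
$$\tilde m=\kappa\exp\Big(\frac12\sum_{j,\pm}c_{j\pm}z_{j\pm}^2\Big),\qquad\kappa=\prod_{j,\pm}(1\mp\mathrm i\omega e_{j\pm})^{-1/2},\qquad c_{j\pm}=\frac{\pm\mathrm i\omega}{1\mp\mathrm i\omega e_{j\pm}}.$$
Here $|\kappa|\le1$, $|c_{j\pm}|\le\omega$ and $|c_{j+}+c_{j-}|\le2\omega^2|d_j|$. In one variable, $N(e^{cz^2/2})^2=(1-|c|^2\varrho^4)^{-1/2}$. It follows that
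$$N(\tilde m)^2\le e^{M\lambda^2},\qquad N(\tilde m(x,0)-\kappa)^2=N(\tilde m(0,y)-\kappa)^2\le M\lambda^4\delta/p.$$

Split $\tilde m-\kappa$ orthogonally into its two one–column parts and the remainder, which vanishes when either column is zero. Then (O), (5.1) and (5.10) give
$$\operatorname{Var}G\le M(e^{M\lambda^2}+\lambda^4h_1/p)\le Mp^{q/2},$$
provided $c_0$ is small enough.

Since $\sum_jd_j=0$, Taylor's formula gives
$$\log\kappa=\mathrm i\lambda\sqrt p\,\rho-\lambda^2\delta/2+O(\lambda^2\rho^2+\omega\lambda^2\delta).$$
The exponential function is 1-Lipschitz on the closed left half–plane. Hence
$$EG=\frac1n\sum_{s\ne t}\Big(1-e^{-\lambda^2\delta/2}\cos(\lambda\sqrt p\,b_{st})\Big)+O(\lambda^2+\omega\lambda^2h_T).$$

Under the null hypothesis, $1-\cos y\le2|y|^q$ gives $EG\le M\lambda^qp^{q/2}=O(\lambda^2h_*)$. For $h\le h_T\le h_1$ and any $B\in\mathcal B$, the bound $\cos y\le1$ gives $EG\ge(1/2-o(1))\lambda^2h_T$.

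Reject when $G>\lambda^2h/4$ or when the preliminary test rejects. By Chebyshev's inequality, both error probabilities tend to zero uniformly. This completes the proof of Theorem 2.

### 5.5. Step 5: Proof of Proposition 3.1

Let $\rho=\sqrt{h/p}\to0$ and $\Theta=B-I$. Each row of $\Theta$ has at most two nonzero entries, equal to $\rho$, so $B\in\mathcal B$ for large $p$.

Write $X=(XX^\top)^{1/2}O$. The matrix $O$ is uniform among $p\times n$ matrices with orthonormal rows, and is independent of $XX^\top$. Put $\tilde T=OBO^\top$. Then $XBX^\top$ and $\tilde T^{1/2}XX^\top\tilde T^{1/2}$ have the same eigenvalues, so
$$E_{I,B}\psi=E\big[E_{\tilde T,I}\psi\big].$$

Let $\bar t=\operatorname{tr}\tilde T/p$ and $\Pi=O^\top O$. Then $p(\bar t-1)=2\rho\sum_s\Pi_{s,s+1}$. By sign symmetry the summands are centred and uncorrelated, and $E\Pi_{s,s+1}^2\le p/(n(n-1))$. Thus
$$E(\bar t-1)^2\le\frac{4\rho^2}{np}.$$
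By Pinsker's inequality, the total variation distance between $P_{\tilde T,I}$ and $P_{\tilde T/\bar t,I}$ is $O_P(\rho)$.

Next, $\|X\Theta X^\top\|_F^2$ has mean $2p(p+1)(n-1)\rho^2$. By the Poincaré inequality its variance is $O(p^2n^2\rho^4)$. Since $\|XX^\top/n-I\|=o_P(1)$, it follows that
$$\|\tilde T/\bar t-I\|_F^2=\bar t^{-2}\big(\|\tilde T-I\|_F^2-p(\bar t-1)^2\big)=(2+o_P(1))\,hp/n.$$
The matrix $\tilde T/\bar t$ has trace $p$, so by the Schur–Horn theorem some correlation matrix has the same eigenvalues. With probability tending to one, that matrix lies in $\mathcal T(h)$. The law of the eigenvalues of $S_n$ under $P_{T,I}$ depends only on the eigenvalues of $T$, and the proposition follows. ∎

## References

[1] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* **14**, 187–214.

[2] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

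[3] Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

[4] Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* **46**, 866–894.

[5] Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* **68**, 265–274.

[6] Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Statist.* **3**, 922–942.

[7] Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Ann. Statist.* **43**, 2706–2737.

[8] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

[9] Hoff, P. D. (2015). Limitations on detecting row covariance in the presence of column covariance. arXiv:1512.09020.

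[10] Hounyo, U., Kao, C. and Kim, M. S. (2026). A high-dimensional LM test for cross-sectional independence with serially correlated data. arXiv:2611.02308.

[11] Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102**, 495–506.

[12] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

[13] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

[14] Pan, G. M. and Gao, J. Asymptotic theory for sample covariance matrix under cross–sectional dependence. Manuscript.

[15] Peccati, G. and Tudor, C. A. (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*, Lecture Notes in Math. **1857**, 247–262.

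[16] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

[17] Wang, H., Liu, B., Feng, L. and Ma, Y. (2023). Fisher's combined probability test for cross-sectional independence in panel data models with serial correlation. arXiv:2309.08543.
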